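# Exact Conditions for Monotonicity, Regularity, and Closed Forms of the Normalization Function in Empirical Risk Minimization with $f$-Divergence Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalization function of empirical risk minimization with $f$-divergence regularization (ERM-$f$DR) is studied for all positive regularization factors and for possibly unbounded empirical risks. Necessary and sufficient conditions on $f$ are obtained for this function to be monotone, to be continuous, and to satisfy its known ordinary differential equation (ODE). These conditions correct and extend a theorem of Daunas, Esnaola, and Perlaza. The ODE is then shown to hold almost everywhere, and in integral form, even when the optimal measure loses support or does not exist. Finally, the normalization function is shown to be expressible through finitely many expectations if and only if the inverse of the derivative of $f$ is an exponential polynomial. The minimum number of expectations is also determined.

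## I. Introduction

Empirical risk minimization with $f$-divergence regularization (ERM-$f$DR) selects a probability measure on a set of models by trading its expected empirical risk against its divergence from a reference measure. Finite sets of models are treated in [1], and general sets in [2] and [3]. The solution involves one scalar that enforces unit mass. As a function of the regularization factor $\lambda$, this scalar is called the normalization function and is denoted by $N$. It is explicit for the relative entropy, has an explicit inverse for the reverse relative entropy [4], and is usually computed numerically otherwise [5].

The general properties of $N$ are the subject of [6, Theorem 3], which also appears in [7]. That theorem concerns strictly convex, twice differentiable functions $f$, and factors $\lambda$ at which the solution has a positive density. It asserts that $N$ is strictly increasing, is continuous, and satisfies
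$$N(\lambda)=\lambda\dot N(\lambda)-\mathsf R_{z}(P_N), \tag{1}$$
where $\mathsf R_z(P_N)$ is the expected empirical risk under an auxiliary measure. The later work [8] develops this theory with the convention $\dot f(1)=0$, and leaves open whether (1) can be solved explicitly for general $f$.

However, the theorem does not hold as stated. For $f(x)=x\log x$, the derivative $\dot N$ equals $-1$ minus a relative entropy, so $N$ is strictly decreasing. Moreover, $P_N$ can be undefined when the empirical risk is unbounded, even for smooth $f$.

This paper replaces each of the three assertions with a necessary and sufficient condition on $f$ (Theorems 2, 3, and 4). Continuity, and monotonicity on $(0,\infty)$, are characterized without strict convexity or differentiability. Equation (1) is extended beyond the range of positive densities, where the implicit function theorem is not available. Finally, Theorem 5 settles the question of explicit solutions, with "explicit" understood as built from finitely many, possibly nested, expectations.

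Several ingredients come from earlier work.

- The duality in Section IV is known in substance [9]–[11] and is included for completeness.
- The extended definition of $N$ is that of a shortfall risk [12]. The case $q=1$ of the criterion in Theorem 2(ii) is the star-shapedness condition of [13, Section 2.4].
- The reduction to two-point laws follows the comparison theory of deviation means [14], [15].
- The proof of Theorem 4 uses the rising sun construction [16].
- The proof of Theorem 5 combines an adversary argument, as in information-based complexity [17], with the classical treatment of finite-dimensional spaces of translates [18].

## II. Preliminaries

Throughout, $f:(0,\infty)\to\mathbb R$ is convex, with $f(1)=0$ and $f(0)\triangleq f(0+)\in(-\infty,\infty]$.

**Definition 1 ($f$-divergence).** For probability measures $P\ll Q$, let $\mathsf D_f(P\|Q)\triangleq\int f(\mathrm dP/\mathrm dQ)\,\mathrm dQ$.

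The right derivative of $f$ is denoted by $\dot f$, and its jump at $x$ by $J(x)\triangleq\dot f(x)-\dot f(x-)$. Let $u_0\triangleq\dot f(0)\triangleq\dot f(0+)$ and $u_\infty\triangleq\lim_{x\to\infty}\dot f(x)$, either of which may be infinite. Let $\mathcal I\triangleq(u_0,u_\infty)$. The generalized inverse of $\dot f$ is
$$\phi(u)\triangleq\inf\{x>0:\dot f(x)\ge u\}\in[0,\infty]. \tag{2}$$
By right continuity of $\dot f$, for all $u\in\mathbb R$ and $x\ge0$,
$$\phi(u)\le x\iff u\le\dot f(x). \tag{3}$$

The function $\phi$ is nondecreasing and left continuous, with limits $0$ at $-\infty$ and $\infty$ at $\infty$. It is finite below $u_\infty$ and infinite above $u_\infty$. If $f$ is strictly convex and differentiable, then $\phi$ is continuous on $(-\infty,u_\infty)$ and equals $\dot f^{-1}$ on $\mathcal I$.

The Legendre-Fenchel transform $f^*(u)\triangleq\sup_{x\ge0}(ux-f(x))$ satisfies
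$$f(x)+f^*(u)\ge ux,\quad\text{with equality if and only if }\ \phi(u)\le x\le\phi(u+). \tag{4}$$

The Lebesgue measure of a set $\mathcal S$ is written $|\mathcal S|$.

## III. The Learning Problem

Let $\mathcal M\subseteq\mathbb R^d$ be a set of models, and let $h(\theta,x)$ be the label that the model $\theta$ assigns to the pattern $x$. A nonnegative loss $\ell$ and a dataset $z=((x_i,y_i))_{i=1}^n$ define the empirical risk and its expectation,
$$\mathsf L_z(\theta)=\frac1n\sum_{i=1}^n\ell(h(\theta,x_i),y_i),\qquad \mathsf R_z(P)=\int\mathsf L_z\,\mathrm dP.$$
For a reference probability measure $Q$ and a factor $\lambda>0$, the ERM-$f$DR problem is
$$\min_{P\ll Q}\ \mathsf R_z(P)+\lambda\mathsf D_f(P\|Q). \tag{5}$$

The pair $(Q,\mathsf L_z)$ is called an *instance*. The random variable $\mathsf L_z$ under $Q$ is written $L$, and expectation under $Q$ is written $\mathbb E$. Let $\delta\triangleq\operatorname{ess\,inf}L$ and $X\triangleq L-\delta$. Every law on $[0,\infty)$ is the law of $L$ in some instance: take $\mathcal M=[0,\infty)$, $h(\theta,x)=\theta$, zero labels, and the absolute loss.

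The following assumptions from [6] and [8] are imposed only where stated.

- **(a)** The function $f$ is strictly convex and twice differentiable.
- **(a′)** The function $f$ is strictly convex and differentiable.
- **(b)** For some $\beta\in\mathbb R$, the variable $U=-(\beta+L)/\lambda$ lies in $\mathcal I$ almost surely and $\mathbb E\,\dot f^{-1}(U)=1$.
- **(c)** The instance is *separable*, that is, $L$ is not almost surely constant.

Under (a′), let $\mathcal A$ be the set of factors $\lambda$ at which (b) holds. In [6], $N(\lambda)$ is defined for $\lambda\in\mathcal A$ as the number $\beta$ in (b). The next definition applies to every $f$ and every $\lambda>0$.

**Definition 2 (Normalization Function).** For $\lambda>0$, let
$$N(\lambda)\triangleq\min\Big\{\beta\in\mathbb R:\mathbb E\,\phi\Big(-\frac{\beta+L}{\lambda}\Big)\le1\Big\},\qquad U_\lambda\triangleq-\frac{N(\lambda)+L}{\lambda}. \tag{6}$$

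The set in (6) contains $-\delta-\lambda\dot f(1)$. By monotone convergence, it is a closed half-line that is bounded below, so the minimum exists. It is often convenient to use $t=1/\lambda$ and
$$\gamma(t)\triangleq-t\big(N(1/t)+\delta\big)=\max\{g\in\mathbb R:\mathbb E\,\phi(g-tX)\le1\}. \tag{7}$$
Thus $U_{1/t}=\gamma(t)-tX$. Finally, let $\lambda_c\triangleq\inf\{\lambda>0:\gamma(1/\lambda)<u_\infty\}\in[0,\infty]$.

**Lemma 1.** *The following hold for every instance.*

*(i) The function $\gamma$ is nondecreasing and right continuous, and $\dot f(1)=\gamma(0+)\le\gamma\le u_\infty$. In particular, $N(\lambda)=-\delta-\lambda u_\infty$ for $0<\lambda\le\lambda_c$.*

*(ii) Adding $s(x-1)$ to $f(x)$ replaces $N(\lambda)$ by $N(\lambda)-s\lambda$.*

*(iii) If $L$ is bounded or $u_0$ is finite, then $\gamma$ is locally Lipschitz. If $u_0$ is finite, then $(\gamma(t)-u_0)/t$ is nonincreasing.*

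*(iv) Under (a′), $\mathbb E\,\phi(U_\lambda)=1$ for $\lambda>\lambda_c$. If $\lambda\in\mathcal A$, then the number $\beta$ in (b) equals $N(\lambda)$, $\lambda\ge\lambda_c$, and $[\lambda,\infty)\subseteq\mathcal A$.*

*Proof.* The monotonicity and the bounds in (i) follow from (7) and $\operatorname{ess\,inf}X=0$. Since $\phi$ is lower semicontinuous, Fatou's lemma gives $\mathbb E\,\phi(\gamma(t+)-tX)\le1$ for $t\ge0$. This yields the remaining claims in (i). Part (ii) holds because $\phi(u)$ is replaced by $\phi(u-s)$.

For (iii), let $t<t'$. If $X\le B$, then (7) gives $\gamma(t)\ge\gamma(t')-B(t'-t)$. If $u_0$ is finite, it can be set to zero by (ii). Then $\phi(\tau u)\le\phi(u)$ for all $\tau\in(0,1)$, so $\gamma(t)\ge(t/t')\gamma(t')$.

For (iv), the map $g\mapsto\mathbb E\,\phi(g-tX)$ is continuous on $(-\infty,u_\infty)$ by dominated convergence, which gives the first claim. Lowering the number $\beta$ in (b) strictly increases the integrand in (6), so $\beta=N(\lambda)$.

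Now let $\mu>\lambda\in\mathcal A$, and suppose that $\gamma(1/\mu)=u_\infty$. Then $\gamma(1/\lambda)=u_\infty$, and (b) forces $X>0$ almost surely. Hence $U_\mu>U_\lambda$ and $\mathbb E\,\phi(U_\mu)>1$, which contradicts (6). Therefore $\lambda\ge\lambda_c$. Moreover, $U_\mu>u_0$, either trivially or by (iii). Thus $\mu\in\mathcal A$. ∎

## IV. The ERM-$f$DR Dual Problem

The dual of (5) considered in [6] is the minimization over $\beta\in\mathbb R$ of
$$G(\beta)\triangleq\beta+\lambda\,\mathbb E f^*\Big(-\frac{\beta+L}{\lambda}\Big). \tag{8}$$
The following version of the duality results in [9]–[11] shows that Definition 2 retains this dual meaning without Assumptions (a) and (b). Its moment condition is not used elsewhere.

**Theorem 1.** *Let $\mathbb EL<\infty$ and $\lambda>0$. Then $N(\lambda)$ minimizes $G$, and the infimum in (5) equals $-G(N(\lambda))$. This infimum is attained if and only if $\mathbb E\,\phi(U_\lambda+)\ge1$.*

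*Proof.* For every $W\ge0$ and every $\beta$, (4) gives
$$LW+\lambda f(W)\ge-\beta W-\lambda f^*\big(-(\beta+L)/\lambda\big).$$
Hence the objective in (5) is at least $-G(\beta)$. If $\mathbb E\,\phi(U_\lambda+)\ge1$, some probability density $W$ lies between $\phi(U_\lambda)$ and $\phi(U_\lambda+)$. It achieves equality at $\beta=N(\lambda)$.

If $\mathbb E\,\phi(U_\lambda+)<1$, then dominated convergence and (7) force $\gamma(1/\lambda)=u_\infty$. Let
$$m=1-\mathbb E\,\phi(U_\lambda),\qquad W=\phi(U_\lambda)+m\,\frac{\mathbf 1_{\{X\le\epsilon\}}}{Q(X\le\epsilon)}.$$
Since all slopes of $f$ are at most $u_\infty$, the objective at the density $W$ is at most
$$-(1-m)N(\lambda)-\lambda\mathbb Ef^*(U_\lambda)+m(\delta+\epsilon+\lambda u_\infty)=-G(N(\lambda))+m\epsilon.$$
Letting $\epsilon\downarrow0$ closes the gap. A minimizer would achieve equality in (4) almost surely. Its density would then be at most $\phi(U_\lambda+)$, which is impossible. ∎

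## V. Analysis of the Normalization Function

### A. Characterization and Properties

Monotonicity is governed by the scaling of $\dot f$ about the point $1$. For $q\in(0,\infty]$, with $r^\infty\triangleq0$, let
$$\Delta_q(r,y)\triangleq\dot f(1+ry)-r^q\dot f(1+y),\qquad r\in(0,1),\ y>-1. \tag{9}$$

**Theorem 2 (Monotonicity).**

*(i) Under (a′), $N$ is nondecreasing on $\mathcal A$ for every instance if and only if $\Delta_q\le0$ for some $q\in(0,\infty]$. It is strictly increasing on $\mathcal A$ for every separable instance if and only if, for some such $q$, none of the functions $\Delta_q(r,\cdot)$ has both a negative and a positive zero.*

*(ii) Let $f$ be any convex function that is not affine on $[1,\infty)$. Then $N$ is nonincreasing on $(0,\infty)$ for every instance if and only if $\Delta_q\ge0$ for some $q\in(0,\infty]$.*

*(iii) For any convex $f$, $N$ is nondecreasing on $(0,\infty)$ for every instance if and only if $\dot f\le0$.*

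In the case excluded from (ii), Lemma 1 gives $N(\lambda)=-\delta-\lambda\dot f(1)$.

**Corollary 1 (Sharp Slopes).** *Under (a), consider the slopes $(N(\mu)-N(\lambda))/(\mu-\lambda)$ over all instances and all $0<\lambda<\mu$. Their infimum is $-u_\infty$, and their supremum is*
$$\inf_{p\ge0}\ \sup_{x>0}\ \big(p(x-1)\ddot f(x)-\dot f(x)\big). \tag{10}$$

*Proof.* For finite $q$, the inequality $\Delta_q\ge0$ says that $\dot f(1)\ge0$ and that $\dot f(1+y)/|y|^q$ is nonincreasing in $|y|$ on each side of zero. Equivalently, $p(x-1)\ddot f(x)\le\dot f(x)$ for all $x>0$, where $p=1/q$. This equivalence also holds for $q=\infty$. It remains to apply Theorem 2(ii) and (iii) to $f(x)+s(x-1)$ and to use Lemma 1(ii). ∎

**Theorem 3 (Continuity).** *Let $f$ be any convex function. Then $N$ is continuous on $(0,\infty)$ for every instance if and only if $f$ is differentiable on $(1,\infty)$ or $\lim_{x\downarrow0}J(x)=0$.*

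Under (a), and for $\lambda>\lambda_c$, define
$$W_\lambda\triangleq\phi(U_\lambda),\qquad\omega_\lambda\triangleq\frac{\mathbf 1_{\{W_\lambda>0\}}}{\ddot f(W_\lambda)},\qquad\frac{\mathrm dP_N}{\mathrm dQ}\triangleq\frac{\omega_\lambda}{\mathbb E\,\omega_\lambda}, \tag{11}$$
with $1/0=\infty$, and with $\omega_\lambda=0$ where $W_\lambda=0$. On $\mathcal A$, this is the measure $P_N$ of [6]. The ODE is said to *hold at $\lambda$* if $N$ is differentiable at $\lambda$, $\mathbb E[(1+L)\omega_\lambda]<\infty$, and (1) is satisfied. Consider two further conditions.

- **(d)** The function $1/\ddot f$ is bounded on compact subsets of $(0,\infty)$.
- **(e)** Either $u_0$ is finite or $\limsup_{x\downarrow0}|\dot f(x)|/\ddot f(x)<\infty$.

**Theorem 4 (Differential Equation).** *Assume (a).*

*(i) The ODE holds at every interior point of $\mathcal A$, for every separable instance, if and only if (d) and (e) hold.*

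*(ii) Assume (d) but not necessarily (e). For every instance, $N$ is locally absolutely continuous on $(0,\infty)$, and the ODE holds at almost every $\lambda>\lambda_c$. Moreover, for every $\lambda>0$,*
$$N(\lambda)=-\lambda\dot f(1)-\lambda\int_\lambda^\infty\frac{R(\mu)}{\mu^2}\,\mathrm d\mu, \tag{12}$$
*where $R(\mu)$ is the value of $\mathsf R_z(P_N)$ at the factor $\mu$ if $\mu>\lambda_c$, and $R(\mu)=\delta$ otherwise.*

The integrand in (12) still depends on $N$. The last theorem determines when this implicit dependence can be removed.

**Definition 3 (Closed Form).** Fix $\lambda>0$ and an integer $k\ge1$. The value $N(\lambda)$ has a *closed form of order $k$* if there are functions $e_i:\mathbb R^{i-1}\times[0,\infty)\to\mathbb R$ and $\Psi:\mathbb R^k\to\mathbb R$ such that
$$N(\lambda)=\Psi(m_1,\dots,m_k),\qquad m_i=\mathbb E\,e_i(m_1,\dots,m_{i-1},L), \tag{13}$$
for every instance with bounded $L$ and $\lambda\in\mathcal A$. These functions may depend on $f$ and $\lambda$. The only regularity required is that each $e_i$ be Borel and locally bounded in its last argument.

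An *exponential polynomial* is a finite sum of terms $cu^je^{\zeta u}$, with $c,\zeta\in\mathbb C$ and $j$ a nonnegative integer.

**Theorem 5 (Closed Forms).** *Under (a′), $N(\lambda)$ has a closed form of order $k$ if and only if $\phi=\dot f^{-1}$ is infinitely differentiable on $\mathcal I$ and the functions $1,\phi,\dot\phi,\dots,\phi^{(k)}$ are linearly dependent on $\mathcal I$. In particular, a closed form of some order exists if and only if $\dot f^{-1}$ is the restriction of an exponential polynomial.*

### B. Proof of Theorem 2

The following lemma produces the exponent $q$.

**Lemma 2.** *Let $\sigma\in\{1,-1\}$. Assume that $f$ is not affine on $[1,\infty)$ if $\sigma=1$, and not affine on $(0,1]$ if $\sigma=-1$. Let $\tau_n\in(0,1)$ and $r_n\in(0,1]$ both tend to one, and suppose that*
$$\sigma\big[\dot f(1+r_ny)-\tau_n\dot f(1+y)\big]\ge0\quad\text{for all } y>-1,\ y\ne0.$$
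*Then $\sigma\Delta_q\ge0$ for some $q\in(0,\infty]$.*

*Proof.* By iteration, the inequality holds with $(r_n^m,\tau_n^m)$ in place of $(r_n,\tau_n)$, for all $m\ge1$. Let $\epsilon_n=-\log(r_n\tau_n)$, and pass to a subsequence along which $-\log(\tau_n)/\epsilon_n\to\alpha\in[0,1]$. Given $s>0$, take $m=\lceil s/\epsilon_n\rceil$ and let $n\to\infty$. This gives
$$\sigma\big[\dot f(1+e^{-(1-\alpha)s}y)-e^{-\alpha s}\dot f(1+y)\big]\ge0$$
for all but countably many $y$, and hence for all $y>-1$ by right continuity.

If $0<\alpha<1$, take $q=\alpha/(1-\alpha)$. If $\alpha=1$, then $\sigma\dot f\ge0$, so $q=\infty$ works. If $\alpha=0$, then $\dot f$ is constant on $(1,\infty)$ when $\sigma=1$, and on $(0,1)$ when $\sigma=-1$. Both cases are excluded. ∎

Necessity is tested on two-point instances. Given $-1<y_1<0<y_2$, let $Y\in\{y_1,y_2\}$ have mean zero, and set
$$U=\dot f(1+Y),\qquad\beta=-\dot f(1+y_2),\qquad L=-\beta-U.$$
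By (3), $N(1)\le\beta$. Under (a′), $1\in\mathcal A$ and $N(1)=\beta$. For $\tau\in(0,1)$ and $y\ne0$, let
$$\rho_\tau(y)=\frac{\phi(\tau\dot f(1+y))-1}{y}.$$
Whenever these values are finite,
$$\mathbb E\,\phi(\tau U)-1=\mathbb E[Y_+]\,\big(\rho_\tau(y_2)-\rho_\tau(y_1)\big). \tag{14}$$

*Part (i), sufficiency.* Let $\lambda<\mu$ lie in $\mathcal A$, and set $\tau=\lambda/\mu$. Since
$$\tau U_\lambda=U_\mu+\frac{N(\mu)-N(\lambda)}{\mu},$$
the difference $N(\mu)-N(\lambda)$ has the sign of $\mathbb E\,\phi(\tau U_\lambda)-1$.

If $q=\infty$, strict convexity gives $\dot f<0$. Then $\tau U_\lambda>U_\lambda$, so $N(\mu)>N(\lambda)$.

If $q<\infty$, write $U_\lambda=\dot f(1+Y)$ with $\mathbb EY=0$, and let $r=\tau^{1/q}$. Then $\tau U_\lambda\ge\dot f(1+rY)$, so $\mathbb E\,\phi(\tau U_\lambda)\ge1$. Hence $N(\mu)\ge N(\lambda)$, with equality exactly when $\Delta_q(r,Y)=0$ almost surely.

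*Part (i), necessity.* If $\dot f\le0$, take $q=\infty$. Otherwise $u_\infty>0$, and $\rho_\tau$ is finite. In every two-point instance, $1/\tau\in\mathcal A$ by Lemma 1(iv). Thus $N(1/\tau)\ge\beta$, which gives $\mathbb E\,\phi(\tau U)\ge1$. By (14), the number $r(\tau)=\inf_{y>0}\rho_\tau(y)$ is at least $\rho_\tau(y_1)$ for every $y_1<0$.

Choosing $y>0$ with $\dot f(1+y)>0$ shows that $r(\tau)<1$. Also, $r(\tau)\ge\rho_\tau(-1/2)\to1$ as $\tau\uparrow1$. Hence, for $\tau$ near one and all $y\ne0$,
$$\phi(\tau\dot f(1+y))\ge1+r(\tau)y,\quad\text{that is,}\quad\tau\dot f(1+y)\ge\dot f(1+r(\tau)y).$$
Lemma 2 applies with $\sigma=-1$.

*Part (i), strictness.* Assume $\Delta_q\le0$. If $q=\infty$, then $\Delta_q$ has no zeros, and $N$ was shown to be strictly increasing. Let $q<\infty$. In a separable instance, $Y$ takes both signs. Hence $N(\mu)=N(\lambda)$ requires $\Delta_q(r,\cdot)$ to have zeros of both signs. Conversely, zeros $y_1<0<y_2$ define a two-point instance with $N(r^{-q})=N(1)$.

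*Part (ii), sufficiency.* Let $\tau=\lambda/\mu<1$. By (6), it suffices to show that $\mathbb E\,\phi(\tau U_\lambda)\le1$. If $q=\infty$, then $\phi$ vanishes on $(-\infty,0]$, so $\phi(\tau u)\le\phi(u)$ for all $u$.

If $q<\infty$, let $r=\tau^{1/q}$ and $Y=\phi(U_\lambda)-1$, so that $\mathbb EY\le0$. The inequality $\Delta_q\ge0$ extends to $y=-1$ by right continuity. By (3),
$$\tau U_\lambda\le\tau\dot f(1+Y)\le\dot f(1+rY).$$
Therefore $\mathbb E\,\phi(\tau U_\lambda)\le1+r\,\mathbb EY\le1$.

*Part (ii), necessity.* A constant $L$ gives $N(\lambda)=-\delta-\lambda\dot f(1)$, so $\dot f(1)\ge0$. Consequently $\rho_\tau$ is finite, and $r(\tau)=\sup_{y>0}\rho_\tau(y)\le1$. In every two-point instance, $N(1/\tau)\le N(1)\le\beta$, so $\mathbb E\,\phi(\tau U)\le1$. By (14),
$$\phi(\tau\dot f(1+y))\le1+r(\tau)y\quad\text{for all } y\ne0.$$

Choose $u\in(\dot f(1),u_\infty)$, and let $y=\phi(u)-1>0$. Then $\dot f(1+y)\ge u$, and left continuity gives $r(\tau)\ge(\phi(\tau u)-1)/y\to1$. By (3), Lemma 2 applies with $\sigma=1$.

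*Part (iii).* If $u_\infty\le0$, then $N(\lambda)+\delta=\lambda\cdot(-\gamma(1/\lambda))$ is a product of nonnegative nondecreasing functions.

Otherwise, choose $x>1$ with $\dot f(x)>0$. Let $L=0$ with probability $1/(2x)$, and $L=1$ otherwise. By (3) and (7), $\dot f(x)\le\gamma(t)\le\dot f(2x)$ for all large $t$. Thus $N(\lambda)$ is negative for small $\lambda$ and tends to zero as $\lambda\downarrow0$. Hence $N$ is not nondecreasing. ∎

### C. Proof of Theorem 3

Suppose that $N$ is discontinuous in some instance. By Lemma 1, $X$ is unbounded, $u_0=-\infty$, and $\gamma(t-)<\gamma(t)$ for some $t>0$. Choose
$$\gamma(t-)<g_0<g_1<g_2<\gamma(t).$$
For $t'<t$, it holds that $\mathbb E\,\phi(g_0-t'X)>1$, and the integrand is at most $\phi(g_0)<\infty$. Letting $t'\uparrow t$ gives
$$1\le\mathbb E\,\phi(g_1-tX)\le\mathbb E\,\phi(g_2-tX)\le1.$$
Hence both integrands equal a single variable $W>0$ almost surely, with $\mathbb EW=1$. By (3), $J(W)\ge g_2-g_1$ almost surely.

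Since $X$ is unbounded, $\operatorname{ess\,inf}W=0$. Thus $J$ does not tend to zero at the origin. Since $\mathbb EW=1$, it also follows that $Q(W>1)>0$. Thus $f$ is not differentiable on all of $(1,\infty)$.

Conversely, suppose that both conditions in the theorem fail. Then there are $\eta>0$, $x_0>1$, and $1>x_1>x_2>\cdots\to0$ such that $J(x_j)\ge\eta$ for all $j\ge0$. Let $W$ have mean one and take exactly these values, each with positive probability. Set $L=\dot f(x_0)-\dot f(W)$. Then $L$ is unbounded, $\delta=0$, and $\gamma(1)\ge\dot f(x_0)$.

Let $g=\dot f(x_0)-\eta/2$. For $t<1$,
$$g-tL=\dot f(W)-\eta/2+(1-t)L>\dot f(W-).$$
Therefore $\phi(g-tL)\ge W$. The inequality is strict on the event $\{(1-t)L>\eta/2\}$, which has positive probability. Hence $\gamma(t)<g$ for all $t<1$, and $\gamma$ jumps at one. ∎

### D. Proof of Theorem 4

By Theorem 3, $\gamma$ is continuous. Let $t_c=1/\lambda_c\in(0,\infty]$. In terms of $t=1/\lambda$, equation (1) reads
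$$\dot\gamma(t)=\frac{\mathbb E[X\omega_\lambda]}{\mathbb E\,\omega_\lambda}. \tag{15}$$
Under (d), $\phi$ has the positive and locally bounded derivative $1/\ddot f(\phi)$ on $\mathcal I$.

Whenever $u_0$ is finite, it is set to zero by Lemma 1(ii). In that case, $\gamma(t)/t$ is *strictly* decreasing on $(0,t_c)$. Indeed, equality at $t<t'$ would give $U_{1/t}=(t/t')U_{1/t'}$, which is incompatible with $\mathbb E\,\phi(U_{1/t})=\mathbb E\,\phi(U_{1/t'})=1$.

*Part (i), sufficiency.* Let $1/t$ be interior to $\mathcal A$, so that $t<t_c$. The first step is to show that $(1+X)\dot\phi(g-sX)$ is bounded, uniformly for $(s,g)$ near $(t,\gamma(t))$.

If $u_0=-\infty$, this follows from (d) and (e), which bound $(1+|u|)\dot\phi(u)$ on $(-\infty,c]$ for each $c<u_\infty$. If $u_0=0$, choose $t'\in(t,t_c)$ with $1/t'\in\mathcal A$. Then $X<\gamma(t')/t'<\gamma(t)/t$ almost surely. Hence $X$ is bounded and $U_{1/t}$ stays in a compact subset of $\mathcal I$, so (d) suffices.

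By dominated convergence, $F(s,g)=\mathbb E\,\phi(g-sX)$ is differentiable at $(t,\gamma(t))$, with gradient $(-\mathbb E[X\omega_\lambda],\mathbb E\,\omega_\lambda)$. Since $\gamma$ is continuous and $\mathbb E\,\omega_\lambda>0$, expanding the identity $F(s,\gamma(s))=1$ to first order at $s=t$ gives (15).

*Part (i), necessity.* If (d) fails, choose points $x_j$ in a compact subset of $(0,\infty)$ with $1/\ddot f(x_j)\ge2^j$. If instead (e) fails, choose $x_j\to0$ with $|\dot f(x_j)|/\ddot f(x_j)\ge2^j$.

For small $\epsilon>0$, form the law of a variable $W$ by placing mass $\epsilon2^{-j}$ at each $x_j$, and dividing the remainder between $1/2$ and $2$ so that $\mathbb EW=1$. Set $L=C-\dot f(W)$, with $C\ge0$ large enough that $L\ge0$. This instance is separable, $1\in\mathcal A$, $W_1=W$, and $\gamma(1)<u_\infty$.

Either $u_0=-\infty$, or $U_1$ stays in a compact subset of $\mathcal I$. In both cases, continuity of $\gamma$ shows that $1$ is interior to $\mathcal A$. However, $\mathbb E[(1+L)\omega_1]=\infty$.

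*Part (ii).* Here $\dot\phi$ need not admit a dominating function near $u_0$. The next lemma avoids this difficulty, for both finite and infinite $u_0$, by using only that $\phi$ is small there.

**Lemma 3.** *Let $\chi:[-\infty,\bar w)\to[0,\infty)$ be continuous, with $\chi(-\infty)=0$ and with a positive, locally bounded derivative on $(-\infty,\bar w)$. For $x\ge0$, let either*

- *$\kappa_x(s)=sx$, on an open interval $\mathcal S\subseteq(0,\infty)$; or*
- *$\kappa_x(s)=-\log\big((-s-x)_+\big)\in(-\infty,\infty]$, on an open interval $\mathcal S\subseteq(-\infty,0)$.*

*Let $\psi:\mathcal S\to\mathbb R$ be continuous and nondecreasing, and set $w_x=\psi-\kappa_x$. Suppose that $w_0<\bar w$ and $\mathbb E\,\chi(w_X)=1$ on $\mathcal S$. Then $\psi$ is locally absolutely continuous. Moreover, almost everywhere on $\mathcal S$,*
$$\dot\psi\;\mathbb E[\dot\chi(w_X)]=\mathbb E[\dot\chi(w_X)\dot\kappa_X], \tag{16}$$
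*where both expectations are finite and the integrands are set to zero when $\kappa_X=\infty$.*

*Proof.* Fix $[a,b]\subset\mathcal S$ such that $\psi$ is differentiable at $a$ and $\psi(b)-\kappa_0(a)<\bar w$. The interiors of such intervals cover $\mathcal S$. For $s\in[a,b]$, define
$$\psi_M(s)=\max_{s'\in[s,b]}\big(\psi(s')-M(s'-s)\big).$$
This function is nondecreasing and $M$-Lipschitz, and $\psi\le\psi_M\le\psi(b)$. For large $M$, it also satisfies $\psi_M(a)=\psi(a)$.

The set $\mathcal O_M=\{\psi_M>\psi\}$ is then a union of disjoint open intervals $(a_j,b_j)$ whose endpoints are not in $\mathcal O_M$. A maximizer $s'$ in the definition of $\psi_M$ never lies in $\mathcal O_M$. Therefore $\psi_M$ has slope $M$ on each $(a_j,b_j)$, and
$$|\mathcal O_M|\le\frac{\psi(b)-\psi(a)}{M}.$$

*Step 1: A uniform bound on the variation.* Let $H_x=\chi(\psi_M-\kappa_x)$. Where $\kappa_x$ is finite, $\dot\kappa_x$ is nonnegative and nondecreasing. It equals $\kappa_x/s$ in the first case and $e^{\kappa_x}$ in the second. Thus $[a,b]$ splits into three consecutive, possibly empty, intervals.

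1. On the first, $\dot\kappa_x\le M$. The argument of $\chi$ stays in a compact subset of $(-\infty,\bar w)$ that does not depend on $x$. Hence $H_x$ is Lipschitz, uniformly in $x$.
2. On the second, $M<\dot\kappa_x<\infty$. Here $H_x$ is nonincreasing and locally Lipschitz. Also $\kappa_x\ge B_M$, where $B_M=aM$ in the first case and $B_M=\log M$ in the second. Hence $H_x\le\eta_M\triangleq\chi(\psi(b)-B_M)$, and $\eta_M\to0$.
3. On the third, $\kappa_x=\infty$ and $H_x=0$.

Since $H_x$ is continuous, it is absolutely continuous, with total variation bounded uniformly in $x$. By Fubini's theorem, $H=\mathbb EH_X$ is absolutely continuous. Moreover, almost everywhere, $\mathbb E|\dot H_X|<\infty$ and $\dot H=\mathbb E\dot H_X$.

*Step 2: The identity.* Off $\mathcal O_M$, it holds that $H=1$ and $\psi_M=\psi$. Hence, almost everywhere off $\mathcal O_M$, $\dot H=0$ and $\dot\psi=\dot\psi_M\le M$. At these points,
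$$\mathbb E\big[\dot\chi(w_X)(\dot\psi-\dot\kappa_X)\big]=0,$$
with absolute convergence. On $\{\dot\kappa_X\le2M\}$, the variable $\dot\chi(w_X)$ is bounded. On $\{\dot\kappa_X>2M\}$, it holds that $|\dot\psi-\dot\kappa_X|\ge\dot\kappa_X/2>M$. Both expectations in (16) are therefore finite. Since $|\mathcal O_M|\to0$, (16) holds almost everywhere.

*Step 3: Absolute continuity.* Since $H(a_j)=H(b_j)=1$, it follows that $\mathbb E\int_{\mathcal O_M}\dot H_X=0$. On $\mathcal O_M$, the derivative $\dot H_x$ can be negative only in the second interval of Step 1. There, the total decrease of $H_x$ is at most $\eta_M$. Consequently,
$$\mathbb E\int_{\mathcal O_M}(\dot H_X)_+\le\eta_M\to0.$$
Along a sequence $M\to\infty$, the inner integral tends to zero almost surely. Because $\operatorname{ess\,inf}X=0$, a value $x$ can be fixed at which this convergence holds and $\kappa_x(b)<\infty$. Then $\kappa_x$ is $K$-Lipschitz on $[a,b]$ for some $K$.

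For $M>K$, the function $\psi_M-\kappa_x$ maps $(a_j,b_j)$ increasingly onto $(w_x(a_j),w_x(b_j))$. Let $\mathcal T_M$ be the union of these images. It lies in a fixed compact subset of $(-\infty,\bar w)$, and
$$\int_{\mathcal T_M}\dot\chi\le\int_{\mathcal O_M}(\dot H_x)_+\to0.$$
Since $\dot\chi>0$, this implies $|\mathcal T_M|\to0$.

By monotonicity of $\psi$, every $s\in(a_j,b_j)$ satisfies
$$w_x(a_j)-K(b_j-a_j)\le w_x(s)\le w_x(b_j)+K(b_j-a_j).$$
Hence $|w_x(\mathcal O_M)|\le|\mathcal T_M|+2K|\mathcal O_M|\to0$. Off $\mathcal O_M$, the function $w_x$ agrees with a Lipschitz function. Thus, for $a\le s<s'\le b$,
$$|w_x(s')-w_x(s)|\le|w_x([s,s'])|\le|w_x(\mathcal O_M)|+\int_s^{s'}|\dot w_x|.$$
The derivative $\dot w_x$ is integrable because $w_x$ is a difference of monotone functions. Letting $M\to\infty$ shows that $w_x$, and hence $\psi$, is absolutely continuous. ∎

If $u_0=-\infty$, apply the first case of Lemma 3 with $\chi=\phi$, $\psi=\gamma$, and $\mathcal S=(0,t_c)$. Then (16) is (15). The function $\gamma$ is continuous, monotone, locally absolutely continuous on $(0,t_c)$, and constant beyond $t_c$. It is therefore locally absolutely continuous on $(0,\infty)$.

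If $u_0=0$, then $\gamma$ is locally Lipschitz by Lemma 1. The function $s(t)=-\gamma(t)/t$ is negative, continuous, and strictly increasing on $(0,t_c)$. Let $t(s)$ be its inverse. Apply the second case of Lemma 3 with $\chi(w)=\phi(e^w)$ and $\psi(s)=\log t(s)$. Here $e^{w_X}=(U_\lambda)_+$. Where $U_\lambda>0$, it holds that $\dot\chi(w_X)=U_\lambda\omega_\lambda$ and $\dot\kappa_X=t/U_\lambda$. Thus, for almost every $s$,
$$\frac{\mathrm dt}{\mathrm ds}=\frac{t^2\,\mathbb E\,\omega_\lambda}{\mathbb E[U_\lambda\omega_\lambda]}\in(0,\infty).$$
The function $t(s)$ is locally absolutely continuous, so it maps null sets to null sets. The identity therefore holds for almost every $t<t_c$. Differentiating $\gamma=-ts(t)$ and using $U_\lambda=\gamma-tX$ gives (15). The expectation $\mathbb E[X\omega_\lambda]$ is finite because $X<\gamma(t)/t$ wherever $\omega_\lambda>0$.

In both cases, $N(\lambda)/\lambda$ is locally absolutely continuous, with derivative $R(\lambda)/\lambda^2$ almost everywhere. By Lemma 1(i), it tends to $-\dot f(1)$ as $\lambda\to\infty$. Integration yields (12). ∎

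### E. Proof of Theorem 5

By rescaling $L$, it suffices to consider $\lambda=1$.

*Sufficiency.* Suppose that $\sum_{j=0}^mc_j\phi^{(j)}$ is constant on $\mathcal I$, with $c_m\ne0$ and $m\le k$. Then $\phi|_{\mathcal I}$ extends to a solution $\tilde\phi$ of $\sum_jc_j\tilde\phi^{(j+1)}=0$ on $\mathbb R$. The solution space has dimension $m+1$, contains the constants, and is invariant under translations. Hence
$$\tilde\phi(g-x)=a_0(g)+\sum_{i=1}^ma_i(g)e_i(x)$$
for smooth functions $a_i$ and $e_i$. The $m$ numbers $\mathbb Ee_i(L)$ therefore determine the function $g\mapsto\mathbb E\,\tilde\phi(g-L)$.

Since $\phi(u)\to\infty$ as $u\uparrow u_\infty$, it must hold that $u_\infty=\infty$. If $1\in\mathcal A$, then $g-L\in\mathcal I$ for all $g\ge-N(1)$. Thus $\mathbb E\,\tilde\phi(g-L)$ is strictly increasing on that half-line. It follows that $-N(1)$ is the largest root of $\mathbb E\,\tilde\phi(g-L)=1$, which defines $\Psi$.

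*Necessity.* Assume (13). The argument has three steps.

*Step 1: A convex family of instances.* Fix $u_1<\dot f(1)<u_2$ and $\epsilon>0$ with $[u_1-\epsilon,u_2+\epsilon]\subset\mathcal I$. Let $B=u_2+\epsilon-u_1$. For every $g\in[u_2,u_2+\epsilon]$,
$$[u_1,u_2]\subseteq[g-B,g]\subset\mathcal I.$$
Set $v_g(x)=\phi(g-x)$ on $[0,B]$, and let $\mathcal D$ be a countable dense subset of $[0,B]$. Let $\mathcal C$ be the convex set of strictly positive probability mass functions $p$ on $\mathcal D$ such that
$$\langle p,v_{u_2}\rangle<1<\langle p,v_{u_2+\epsilon}\rangle.$$

For each $p\in\mathcal C$, there is a unique $g(p)\in(u_2,u_2+\epsilon)$ with $\langle p,v_{g(p)}\rangle=1$. The instance with law $p$ has $1\in\mathcal A$ and $N(1)=-g(p)$. The map $g(\cdot)$ is continuous along segments. It takes every value in $(u_2,u_2+\epsilon)$, because each $v_g-1$ takes both signs on $\mathcal D$.

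*Step 2: A finite-dimensional family of translates.* Call a level set of $(m_1,\dots,m_i)$ in $\mathcal C$ an *$i$-fiber*. Each fiber is convex, since it is defined by linear constraints on $p$. The map $g(\cdot)$ is constant on $k$-fibers, but not on the $0$-fiber $\mathcal C$. Hence, for some $i\le k$, it is constant on all $i$-fibers and nonconstant on some $(i-1)$-fiber $\mathcal F$. The set $g(\mathcal F)$ then contains an open interval $\mathcal G$.

On $\mathcal F$, the integrands $e_1,\dots,e_i$ are fixed functions of $x$. Let $p\in\mathcal F$, and let $\xi$ be a finitely supported signed measure on $\mathcal D$ that annihilates $1,e_1,\dots,e_i$. For small $\eta>0$, the law $p+\eta\xi$ lies in $\mathcal C$ and in the same $i$-fiber as $p$. Thus $g(p+\eta\xi)=g(p)$, which gives $\langle\xi,v_{g(p)}\rangle=0$.

A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Hence, on $\mathcal D$, the function $v_{g(p)}$ lies in the span of $1,e_1,\dots,e_i$. Continuous functions are determined by their values on $\mathcal D$. Therefore
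$$\mathcal V=\operatorname{span}\big(\{1\}\cup\{v_g:g\in\mathcal G\}\big)\subset C[0,B]$$
has dimension at most $k+1$.

*Step 3: The differential relation.* Fix $g\in\mathcal G$. For small increments, the $j$-th order difference quotients of $v_g$ with respect to $g$ lie in $\mathcal V$. As distributions on $(0,B)$, they converge to $\phi^{(j)}(g-\cdot)$. A finite-dimensional space is closed, so each of these limits lies in $\mathcal V$.

All distributional derivatives of $\phi$ are therefore continuous on $(u_1,u_2)$, and $\phi$ is infinitely differentiable there. Moreover, the $k+2$ functions $1,\phi,\dots,\phi^{(k)}$ are linearly dependent there.

Finally, let $(u_1,u_2)$ increase to $\mathcal I$. The corresponding spaces of linear relations form a decreasing sequence of nonzero subspaces of $\mathbb R^{k+2}$. Their intersection is nonzero, which gives a relation on all of $\mathcal I$. The last claim of the theorem follows because exponential polynomials are exactly the solutions of homogeneous linear differential equations with constant coefficients. ∎

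### F. Discussion of Results

*Monotonicity.* For $f(x)=-\log x$, Theorem 2(i) applies with $q=\infty$ and recovers the strict increase proved in [4]. Corollary 1 adds that the slopes of $N$ lie in $[0,1]$, and that both endpoints are sharp. For $f(x)=x\log x$, the supremum of the slopes is $-1$.

If $\dot f(1)=0<\ddot f(1)$, letting $y\to0$ from both sides in (9) shows that only $q=1$ is possible. The sign conditions in Theorem 2(i) and (ii) then state that $\dot f(x)/(x-1)$ is nondecreasing and nonincreasing, respectively. Other exponents are needed in general. For example, $f(x)=(x-1)^4$ satisfies both sign conditions with $q=3$ and neither with $q=1$.

The convention $\dot f(1)=0$ does not ensure monotonicity in either direction. Let $\dot f(x)=\log x+x^2-1$, for which $\mathcal A=(0,\infty)$. The ratio $\dot f(x)/(x-1)$ increases near one, so the proof of Theorem 2(ii) provides a two-point instance in which $N$ is not nonincreasing. In that instance $\gamma$ is bounded and nonnegative, so $N\le-\delta=N(0+)$. If $N$ were nondecreasing, it would be constant. Hence it is not monotone.

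*The differential equation.* By Theorem 4(i), the conclusion of [6, Theorem 3] already requires Condition (d). Condition (e) does not follow from smoothness. It fails for any smooth increasing bijection $\phi:\mathbb R\to(0,\infty)$ with $\dot\phi>0$ and $\dot\phi(-j)=1$ for all positive integers $j$. Identity (12) remains valid for such functions. It also remains valid when the optimal density vanishes on a set of positive measure, and when the infimum in (5) is not attained.

*Closed forms.* Theorem 5 yields the following classification.

| Divergence | Behavior of $\dot f^{-1}$ | Minimum order |
|---|---|---|
| Relative entropy | exponential | $1$ |
| $\chi^2$ | affine | $1$ |
| $f(x)=x^\alpha-1$, with $\alpha=1+1/m$ and $m\in\{1,2,\dots\}$ | polynomial of degree $m$ | $m$ |
| $f(x)=x^\alpha-1$, any other $\alpha>1$ | noninteger power | none |
| Reverse relative entropy, Hellinger, Jensen-Shannon | unbounded near a finite point | none |
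| Jeffreys | asymptotic to $-1/u$ as $u\to-\infty$ | none |

The last row uses the fact that an exponential polynomial that vanishes at $-\infty$ does so exponentially fast. The classification concerns $N$ itself, and is consistent with the explicit formula for $N^{-1}$ in [4].

## VI. Conclusions

The functions $f$ for which the ERM-$f$DR normalization function is always monotone, always continuous, or always a pointwise solution of its ODE have been identified exactly. Monotonicity depends on a scaling inequality for $\dot f$, continuity on the jumps of $\dot f$, and the ODE on lower bounds for $\ddot f$. When $f$ is twice differentiable and $\ddot f$ is locally bounded away from zero, an integral form of the ODE holds for every instance and every regularization factor. A formula in finitely many expectations exists precisely when $\dot f^{-1}$ is an exponential polynomial. In particular, none exists for the reverse relative entropy or for the Hellinger, Jensen-Shannon, and Jeffreys divergences.
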